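# Convexity in Epi-Convergent Discretizations of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen's epi-convergence theorem for scenario tree discretizations assumes that the cost is convex in every scenario. We determine how far this assumption can be weakened. Let the first stage be deterministic, let the cost be lower semicontinuous and bounded below on bounded sets of decisions, and keep Pennanen's approximation hypotheses. Then it suffices that the *expected* cost be convex in the recourse policy, and this is also necessary when the first observation has no atoms. We then show that programs with a convex expected cost cannot in general be reduced to programs with convex scenario costs by adding decision variables. For an explicit program with three scalar decisions, no finite number of auxiliary variables is enough. On any given scenario tree with at least two first-stage variables, we find the exact number of auxiliary first-stage variables needed in the worst case. On a uniformly branching tree with $\nu$ scenarios and scalar recourse decisions, it is $\nu-1$. For approximation to a small fixed accuracy, the worst-case number is still exponential in the dimension of the first-stage decision.

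*Key words:* multistage stochastic program; discretization; epi-convergence; convex normal integrand; lower bound

*MSC subject classification:* 90C15, 49J45, 90C25

---

## 1. Introduction

We consider decision problems with stages $k=0,\dots,K$, where $K\ge1$. A decision $x_k\in\mathbb R^{n_k}$ is taken once the data $\xi_0,\dots,\xi_k$ are known. Each $\xi_k$ lies in a Borel subset $\Xi_k$ of a Euclidean space, and $P$ is the law of $\xi=(\xi_0,\dots,\xi_K)$ on $\Xi=\Xi_0\times\dots\times\Xi_K$. We write $E$ for expectation under $P$, $\mathcal F_k$ for the $\sigma$-field generated by $\xi_0,\dots,\xi_k$, and $n=n_0+\dots+n_K$. A *policy* is an element of
$$\mathcal N(P)=\{x\in L^\infty(P;\mathbb R^n)\mid x_k\text{ has an }\mathcal F_k\text{-measurable version for each }k\}.$$
For a cost $f:\mathbb R^n\times\Xi\to(-\infty,+\infty]$, the problem is
$$\underset{x\in\mathcal N(P)}{\text{minimize}}\quad F(x):=Ef(x(\xi),\xi).\tag{SP}$$
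Throughout, $\Xi_0$ is a singleton, so that $x_0$ is deterministic. We allow $n_k=0$. A model with a random initial observation is therefore covered by placing an empty stage in front of it.

To solve (SP) numerically, one replaces $P$ by finitely supported measures $P^\nu$, called scenario trees. Pennanen [10] gave conditions under which the resulting problems epi-converge to (SP) in the weak\*-topology; see also [11]. He assumed, as in the duality theory of Rockafellar and Wets [13], that $f(\cdot,\xi)$ is convex. His proof uses the semicontinuity theorem of Ioffe [7], in whose setting convexity of the integrand is also necessary. That necessity concerns all measurable decisions, however, and (SP) involves only the nonanticipative ones.

Our first result, Theorem 3.1, identifies the condition that takes its place. Under Assumptions 2.1 and 2.2 below, the discretizations epi-converge if $F(x_0,\cdot)$ is convex for each $x_0$. When $\xi_1$ has no atoms, they epi-converge only in that case.

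This gain could be illusory, because a convex $F$ might always come from some other, convex, integrand. There are two standard ways to look for one. First, adding martingale differences to $f$, as in Brown, Smith and Sun [4], does not change $F$. Indefinite linear-quadratic problems are treated by completing squares in this way; see Ait Rami, Chen and Zhou [1]. Second, one can add decision variables and minimize them out. A single such variable expresses conditional value-at-risk through a convex integrand, although it is not an expectation at all; see Rockafellar and Uryasev [12]. The main question of this paper is whether these devices reach every convex $F$, and at what cost.

They do not. Let $z_1,z_2$ be chosen before, and $u$ after, the observation of an independent random variable $\omega$ that is uniform on $[-1,1]$. Let the cost be
$$\max\{\,z_1^2+\sin(\omega z_1+\omega^3z_2)-u,\ \ z_2^2+u\,\}.\tag{1}$$
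Theorem 4.1 shows that the expected cost is convex and that its discretizations epi-converge under Assumption 2.1. Yet no convex integrand with finitely many auxiliary variables represents it. When $K=1$, it is not even an epi-limit of tree programs with convex scenario costs and boundedly many auxiliary first-stage variables.

On a finite tree, a convex integrand can always be obtained by copying the decisions of all but one branch into the first stage. This gives up the decomposition by scenarios. Theorem 5.1 shows that, for every tree and every $n_0\ge2$, there is a convex program for which not one of these first-stage variables can be saved. Theorem 5.2 treats approximation to accuracy $\varepsilon\le1/400$. With $n_0=2d$ and one recourse variable, it can require $2^{-7}(400\varepsilon)^{-d/2}-d-1$ auxiliary first-stage variables.

The closest earlier work that we know concerns finite sums. Griewank and Toint [6] asked when a convex partially separable function can be rewritten with convex elements. They characterized the sparsity patterns for which this can always be done locally by shifting quadratic terms. Kubjas et al. [9, §8] give sufficient conditions for global decompositions along chordal graphs. These works keep the original variables. The point of our lower bounds is that arbitrary auxiliary variables and arbitrary convex integrands are allowed. In the theory of conic lifts, surveyed by Fawzi et al. [5], the cone is restricted, while here only dimensions and information are. The distinction between a semicontinuous functional and an integrand that is convex in additional variables is analogous to that between quasiconvexity and Ball's polyconvexity [3]. The dimension counts that finish our proofs are in the spirit of the theory of linear superpositions of Vitushkin and Henkin [16].

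Our lower bounds concern representations of the function $F$ in its given variables. Such representations remain valid when convex costs or constraints are added to the model. We make no claim about nonlinear substitutions, or about the computational difficulty of minimizing one particular $F$.

Section 2 fixes the discretizations and defines convex representations. Section 3 proves the epi-convergence criterion. Section 4 develops the lower bound technique and applies it to (1), and §5 gives the quantitative bounds.

## 2. Discretizations and convex models

We use the embedding of [10, §2]. Let $P^\nu=\sum_ip^{\nu,i}\delta_{\xi^{\nu,i}}$ with $p^{\nu,i}>0$, and let $\{\Xi^{\nu,i}\}_i$ be a Borel partition of $\Xi$ into sets of positive probability. On $\Xi^{\nu,i}$, put $s^\nu=\xi^{\nu,i}$ and $\psi^\nu=p^{\nu,i}/P(\Xi^{\nu,i})$. Let $\mathcal N^\nu(P)$ consist of the functions $\tilde x\circ s^\nu$ with $\tilde x$ adapted. By [10, Lemma 2.1], the tree program amounts to minimizing
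$$F^\nu(x)=\begin{cases}E\,f(x(\xi),s^\nu(\xi))\psi^\nu(\xi)&\text{if }x\in\mathcal N^\nu(P),\\+\infty&\text{otherwise.}\end{cases}$$
We set $F=+\infty$ outside $\mathcal N(P)$.

Convergence of policies is weak\* convergence. Convergent sequences are bounded, and closed balls are compact and metrizable. As in [10], $F^\nu$ *epi-converges* to $F$ if, for every $x$,
$$\inf_{x^\nu\to x}\liminf_\nu F^\nu(x^\nu)=\inf_{x^\nu\to x}\limsup_\nu F^\nu(x^\nu)=F(x).$$

The first assumption is Assumption 3.1 of [10], with (A1) written in terms of $s^\nu$.

**Assumption 2.1.** *The partitions can be chosen so that*

- (A1) *$(s^\nu_0,\dots,s^\nu_k)$ has an $\mathcal F_k$-measurable version for each $k$;*
- (A2) *$s^\nu(\xi)\to\xi$ in probability;*
- (A3) *$\|\psi^\nu-1\|_{L^\infty}\to0$.*

**Assumption 2.2.**

(a) *The function $f$ is lower semicontinuous (lsc), and it is bounded below on $C\times\Xi$ for every bounded $C\subset\mathbb R^n$.*

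(b) *Each $x\in\operatorname{dom}F$ is the limit of uniformly bounded, adapted, $P$-a.s. continuous functions $w^\mu$ with $\limsup_\mu F(w^\mu)\le F(x)$ and*
$$\limsup_\nu E^{P^\nu}f(w^\mu(\xi),\xi)\le F(w^\mu)\quad\text{for each }\mu.$$

Part (b) is condition (2) of [10, Theorem 3.2]. The lower bound in (a) is more restrictive than the lower compactness used there. It holds under the explicit growth condition given in [10], and for the problems of [10, Theorem 4.1].

We next define the reformulations that our lower bounds address. An integrand with values in $(-\infty,+\infty]$ is *convex normal* if it is jointly measurable, and convex and lsc in the decision variables.

**Definition 2.1.** A *convex model* consists of integers $m_0,\dots,m_K\ge0$ and a convex normal integrand $g$ on $\mathbb R^n\times\mathbb R^{m_0+\dots+m_K}\times\Xi$. Its *objective* is
$$G(x)=\inf\{E\,g(x(\xi),y(\xi),\xi)\mid y_k:\Xi\to\mathbb R^{m_k}\text{ is }\mathcal F_k\text{-measurable for each }k\},\quad x\in\mathcal N(P).$$
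It is a *convex representation* of $F$ if $G=F$ on $\mathcal N(P)$.

An expectation is $+\infty$ unless the positive part is integrable. No relation between $g$ and $f$ is imposed, and $g$ may encode constraints. Nothing below changes if $y$ is required to be bounded.

## 3. Epi-convergence

We begin with a standard consequence of dynamic programming. For a product $C=C_0\times\dots\times C_K$ of nonempty compact sets $C_k\subset\mathbb R^{n_k}$, let $\mathcal N_C$ be the set of policies with values in $C$.

**Lemma 3.1.** *Let $h_j:C\times\Xi\to\mathbb R$ be bounded functions, continuous in $x$ and Borel in $\xi$, that increase to $h$. Then*
$$\lim_{j\to\infty}\ \inf_{x\in\mathcal N_C}Eh_j(x(\xi),\xi)=\min_{x\in\mathcal N_C}Eh(x(\xi),\xi).$$

*Proof.* Fix regular conditional distributions, and define
$$h_j^K=h_j,\qquad h_j^{k-1}=E\big[\min_{x_k\in C_k}h_j^k\ \big|\ \mathcal F_{k-1}\big].$$
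These functions are bounded, continuous in the decisions and Borel in $\xi$. As $j\to\infty$, they increase to normal integrands $h^k$. Increasing limits of continuous functions commute with minimization over a compact set. By monotone convergence, the $h^k$ therefore satisfy the same recursion.

Choose measurable minimizers of $h^0,\dots,h^K$ successively, using [14, Theorem 14.37]. This gives $\bar x\in\mathcal N_C$ with $Eh(\bar x(\xi),\xi)=\min h^0=\lim_j\min h_j^0$. On the other hand, every $x\in\mathcal N_C$ satisfies $\min h_j^0\le Eh_j(x(\xi),\xi)\le Eh(x(\xi),\xi)$. □

The next estimate replaces the use of Ioffe's theorem.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2(a) hold. Suppose that $x^\nu\to x$ and that all $x^\nu$ take values in $[-R,R]^n$. Put $C=\{x_0\}\times[-R,R]^{n-n_0}$. If $\liminf F^\nu(x^\nu)<\infty$, then $x\in\mathcal N_C$ and, for every $v\in L^\infty(P;\mathbb R^n)$,*
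$$\liminf_\nu F^\nu(x^\nu)\ \ge\ E[v\cdot x]+\min_{x'\in\mathcal N_C}\{F(x')-E[v\cdot x']\}.\tag{2}$$

*Proof.* Pass to a subsequence of finite values that attains the lower limit. By (A1), the $x^\nu$ are then policies. Since $\mathcal N(P)$ is weak\*-closed, $x\in\mathcal N_C$ and $x^\nu_0\to x_0$ in $\mathbb R^{n_0}$. Let $\tilde x^\nu\in\mathcal N_C$ be obtained from $x^\nu$ by replacing $x_0^\nu$ with $x_0$. Define
$$f_j(e,\xi)=\min\Big\{j,\ \inf_{(e',\xi')\in[-R,R]^n\times\Xi}\big[f(e',\xi')+j|e-e'|+j|\xi-\xi'|\big]\Big\}.$$
Each $f_j$ is bounded and Lipschitz, and $f_j\uparrow f$ on $[-R,R]^n\times\Xi$. For fixed $j$, (A2) and (A3) give
$$F^\nu(x^\nu)\ge Ef_j(x^\nu,s^\nu)\psi^\nu=Ef_j(\tilde x^\nu(\xi),\xi)+o(1).$$
Since $E[v\cdot\tilde x^\nu]\to E[v\cdot x]$, it follows that
$$\liminf_\nu F^\nu(x^\nu)\ge E[v\cdot x]+\inf_{x'\in\mathcal N_C}E[f_j(x'(\xi),\xi)-v\cdot x'].$$
Let $j\to\infty$ and apply Lemma 3.1. □

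**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

(1) *If $F(x_0,\cdot)$ is convex for every $x_0\in\mathbb R^{n_0}$, then $F^\nu$ epi-converges to $F$.*

(2) *If the law of $\xi_1$ has no atoms, the converse holds.*

*Proof.* We first recall the construction in the second half of the proof of [10, Theorem 3.2], which does not use convexity. For $w^\mu$ as in Assumption 2.2(b), we have $w^\mu\circ s^\nu\to w^\mu$ and $F^\nu(w^\mu\circ s^\nu)=E^{P^\nu}f(w^\mu(\xi),\xi)$. All these functions lie in one ball. The diagonalization lemma [2, Corollary 1.16] therefore shows that
$$\text{every }x\in\operatorname{dom}F\text{ has a sequence }x^\nu\to x\text{ with }\limsup_\nu F^\nu(x^\nu)\le F(x).\tag{3}$$

To prove part (1), let $x^\nu\to x$ with $\liminf F^\nu(x^\nu)<\infty$, and take $C$ as in Lemma 3.2. The function equal to $F$ on $\mathcal N_C$ and to $+\infty$ elsewhere in $L^1$ is convex and bounded below. By Fatou's lemma, it is lsc in the $L^1$-norm, so it equals its biconjugate. Taking the supremum over $v$ in (2) gives $\liminf F^\nu(x^\nu)\ge F(x)$. Together with (3), this proves epi-convergence.

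To prove part (2), let $x,x'\in\operatorname{dom}F$ have the same first-stage component, and let $\lambda\in(0,1)$. For $A\in\mathcal F_1$, put $w_A=1_Ax+1_{\Xi\setminus A}x'$. This is a policy in $\operatorname{dom}F$. Modulo null sets, $\mathcal F_1$ is a complete metric space under $P(A\triangle A')$, and both $w_A$ and $F(w_A)$ depend continuously on $A$.

We need a common bound on the sequences in (3). Let $\mathcal A_R$ consist of those $A$ for which $w_A$ has such a sequence with $L^\infty$-norms at most $R$. Diagonalization in the ball of radius $R$ shows that $\mathcal A_R$ is closed. By (3), the sets $\mathcal A_1,\mathcal A_2,\dots$ cover $\mathcal F_1$. By Baire's theorem, some $\mathcal A_R$ contains a ball, say with center $A_0$ and radius $\delta>0$.

Let $D\in\mathcal F_1$ satisfy $P(D)<\delta$. Since $\mathcal F_1$ is nonatomic, there are sets $A_j\in\mathcal F_1$ that agree with $A_0$ outside $D$ and satisfy $1_{A_j\cap D}\to\lambda1_D$ weak\*. Then $A_j\in\mathcal A_R$ and $w_{A_j}\to w$, where $w=\lambda x+(1-\lambda)x'$ on $D$ and $w=w_{A_0}$ elsewhere. Diagonalization gives $w^\nu\to w$ with $\limsup F^\nu(w^\nu)\le\lim_jF(w_{A_j})$. Epi-convergence now implies $F(w)\le\lim_jF(w_{A_j})$. Cancelling the finite contributions from outside $D$, we get
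$$E\,1_Df(\lambda x+(1-\lambda)x',\xi)\le\lambda E\,1_Df(x,\xi)+(1-\lambda)E\,1_Df(x',\xi).$$
Summing over a finite partition of $\Xi$ into such sets $D$ proves convexity. □

**Remark 3.1.** Under Assumptions 2.1 and 2.2, the conclusions of [10, Corollary 3.1] hold without any convexity. Let $x^\nu$ be uniformly bounded $\epsilon^\nu$-minimizers of $F^\nu$, with $\epsilon^\nu\to0$. By (3), $\limsup\inf F^\nu\le\inf F$. Along any subsequence with $x^\nu\to x$ and finite lower limit of the values, (2) with $v=0$ gives a policy $x'$ with $x'_0=x_0$ and $F(x')\le\liminf F^\nu(x^\nu)$. Hence the optimal values converge, and cluster points of $x_0^\nu$ are optimal first-stage decisions. For consistency results phrased through value functions, see Keehan and Royset [8].

## 4. A convex program with no convex representation

All our lower bounds rest on one observation. Policies may be averaged with *random* weights, provided that the weights do not affect the averages of the decisions taken before the weights are known. A convex integrand satisfies Jensen's inequality for these averages. If there are few early variables, many such weights exist.

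For a finite set $L$, $\operatorname{dist}$ denotes distance in the $\ell_1$-norm of $\mathbb R^L$. A *mixture* of policies $x^t$, $t\in L$, is a policy $x$ with $x(\xi)\in\operatorname{co}\{x^t(\xi)\mid t\in L\}$ almost surely.

**Lemma 4.1.** *Consider a convex model and a stage $j\ge1$. Let $x^t$, $t\in L$, be policies, and let $y^t$ be adapted functions for which $\gamma^t=g(x^t,y^t,\cdot)$ is integrable. Suppose that $v\in L^\infty$ and $c\in\mathbb R$ satisfy*
$$G(x)\ge E[v\cdot x]+c\quad\text{for every mixture }x\text{ of the }x^t.$$
*Let $V(\xi)\subset\mathbb R^L$ be spanned by the constant vector and the vectors $(w^t(\xi))_{t\in L}$, where $w$ ranges over the scalar components of $x_k$ and $y_k$ with $k<j$. Then the functions $\beta^t=E[\gamma^t-v\cdot x^t\mid\mathcal F_j]$ satisfy*
$$E\operatorname{dist}\big((\beta^t)_{t\in L},V\big)\le\sum_{t\in L}(E\beta^t-c).$$

*Proof.* By finite-dimensional duality,
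$$\operatorname{dist}(\beta,V)=\max\{\eta\cdot\beta\mid\eta\perp V,\ |\eta_t|\le1\text{ for all }t\}.$$
Choose an $\mathcal F_j$-measurable maximizer $\eta(\xi)$. The weights $\lambda_t=(1-\eta_t)/|L|$ are nonnegative and sum to one. Put $(x,y)=\sum_t\lambda_t(x^t,y^t)$.

For $k<j$, the orthogonality $\eta\perp V$ gives $(x_k,y_k)=|L|^{-1}\sum_t(x_k^t,y_k^t)$. For $k\ge j$, the weights are $\mathcal F_k$-measurable. Thus $(x,y)$ is adapted and $x$ is a mixture. By convexity of $g$,
$$c\le G(x)-E[v\cdot x]\le E\sum_t\lambda_t(\gamma^t-v\cdot x^t)=\frac1{|L|}\Big(\sum_tE\beta^t-E\operatorname{dist}(\beta,V)\Big).\qquad\square$$

We apply the lemma to a family of costs that contains (1). Assume that $\xi_K$ is independent of $\mathcal F_{K-1}$. Let $z=(z',z'')\in\mathbb R^d\times\mathbb R^d$ collect $2d$ of the scalar decisions of stages $0,\dots,K-1$, and let $u$ be one scalar decision of stage $K$. Put
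$$f(x,\xi)=\max\{|z'|^2+a(z,\xi_K)-u,\ |z''|^2+u\},\tag{4}$$
where $|\cdot|$ is the Euclidean norm. The function $a:\mathbb R^{2d}\times\Xi_K\to[-1,1]$ is assumed to be continuous and to satisfy
$$Ea(z,\xi_K)=0\ \text{ for all }z,\qquad z\mapsto|z|^2\pm a(z,\omega)\ \text{ is convex for all }\omega\in\Xi_K.\tag{5}$$

**Lemma 4.2.** *Under (4) and (5), $F$ is convex.*

*Proof.* On $\mathcal N(P)$, $F$ is the supremum, over Borel functions $\theta:\Xi\to[0,1]$, of
$$E\big[\theta(|z'|^2+a(z,\xi_K))+(1-\theta)|z''|^2\big]+E[(1-2\theta)u].$$
The second term is linear. In the first, fix $\xi_0,\dots,\xi_{K-1}$, and hence $z$. Let $E'$ denote integration over $\xi_K$, and put $\tau=E'\theta$. Since $E'a=0$, the inner integral has the two expressions
$$E'\big[\theta(|z|^2+a)\big]+(1-2\tau)|z''|^2=E'\big[(1-\theta)(|z|^2-a)\big]+(2\tau-1)|z'|^2.$$
The left one is convex in $z$ when $\tau\le1/2$, and the right one is convex when $\tau\ge1/2$. Thus $F$ is a supremum of convex functions. □

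Let $B$ be the set of policies with $|z'|,|z''|,|u|\le1$ and all other components zero. For a set $S$ of $N$ points in the unit ball of $\mathbb R^d$, put $T=S\times S$ and
$$\Delta(S,q)=\min_{\dim W\le q}\ N^{-2}\,E\operatorname{dist}\big((a(t,\xi_K))_{t\in T},W\big).$$
The minimum is over linear subspaces $W\subset\mathbb R^T$. It is attained because Grassmann manifolds are compact.

**Lemma 4.3.** *Under (4) and (5), suppose that a convex model satisfies $|G-F|\le\varepsilon$ on $B$, where $\varepsilon>0$. If $m_0+\dots+m_{K-1}\le m$, then*
$$\Delta\big(S,\,2N(m+d+1)\big)\le6\varepsilon.$$

*Proof.* For $t=(t',t'')\in T$, let $x^t\in B$ be given by
$$z^t\equiv t,\qquad u^t=\tfrac12\big(|t'|^2-|t''|^2+a(t,\xi_K)\big).$$
The two terms in (4) agree at $x^t$. Choose $y^t$ with $E\gamma^t\le F(x^t)+2\varepsilon$. Each $\gamma^t$ is integrable, since $G(x^t)>-\infty$.

Call $S\times\{t''\}$ a row and $\{t'\}\times S$ a column. A mixture along a row has $z''\equiv t''$, and a mixture along a column has $z'\equiv t'$. By independence, $Ea(z(\xi),\xi_K)=0$ for every policy. Keeping one term of the maximum in (4), we obtain
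$$F(x)\ge|t''|^2+Eu\ \text{ if }z''\equiv t'',\qquad F(x)\ge|t'|^2-Eu\ \text{ if }z'\equiv t'.\tag{6}$$
Both are equalities at $x^t$.

Mixtures belong to $B$, where $G\ge F-\varepsilon$. Lemma 4.1 with $j=K$ therefore gives
$$\begin{aligned}E\operatorname{dist}\big((\gamma^t-u^t)_{t\in L},V_L\big)&\le3\varepsilon N\quad\text{for each row }L,\\E\operatorname{dist}\big((\gamma^t+u^t)_{t\in L},V_L\big)&\le3\varepsilon N\quad\text{for each column }L.\end{aligned}\tag{7}$$
Each $V_L$ contains the constants, has dimension at most $m+d+1$, and depends only on $\xi_0,\dots,\xi_{K-1}$.

Extend vectors by zero to $T$, and let $W$ be the sum of these $2N$ spaces. Add the estimates for the rows, add those for the columns, and take the difference of the two vectors being approximated. The unknown costs $\gamma^t$ cancel, which leaves
$$E\operatorname{dist}\big((2u^t)_{t\in T},W\big)\le6\varepsilon N^2.\tag{8}$$
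The vector $(|t'|^2-|t''|^2)_{t\in T}$ belongs to $W$, so $2u^t$ may be replaced by $a(t,\xi_K)$. Conditioning on $\mathcal F_{K-1}$ fixes $W$ and leaves the law of $\xi_K$ unchanged. Hence the left side of (8) is at least $N^2\Delta(S,2N(m+d+1))$. □

For the last part of the next theorem, we allow the model to be discretized as well. When $K=1$, a *convex tree model* is defined as in Definition 2.1, with $\mathcal F_1$ replaced by the $\sigma$-field of a finite partition of $\Xi$. The integrand is measurable in $\xi$ for that $\sigma$-field, and $G=+\infty$ at policies that are not. Lemma 4.1 and its proof apply unchanged. This class contains the reformulation, as in §2, of every two-stage tree program with convex scenario costs, whatever its scenarios and weights.

**Theorem 4.1.** *Let $\xi_1,\dots,\xi_K$ be independent and uniform on $\Xi_k=[-1,1]$, and let $n_0+\dots+n_{K-1}\ge2$ and $n_K\ge1$. Let $f$ be the cost (1), with $\omega=\xi_K$.*

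(1) *The function $F$ is convex, and $F^\nu$ epi-converges to $F$ whenever Assumption 2.1 holds.*

(2) *The function $F$ has no convex representation. More precisely, for each $m$ there is an $\varepsilon_m>0$ such that every convex model with $m_0+\dots+m_{K-1}\le m$ satisfies $\sup_B|G-F|\ge\varepsilon_m$.*

(3) *If $K=1$, then $F$ is not the epi-limit of the objectives $G^\nu$ of any convex models, or convex tree models, with $\sup_\nu m_0^\nu<\infty$.*

*Proof.* The cost has the form (4), with $d=1$ and $a(z,\omega)=\sin(\omega z_1+\omega^3z_2)$. This function is odd in $\omega$, and its Hessian in $z$ has norm at most $\omega^2+\omega^6\le2$. Hence (5) holds and $F$ is convex.

Since $f$ is continuous and $\Xi$ is compact, Assumption 2.2(a) holds. Every policy $x$ is the $L^1$-limit, and hence the weak\*-limit, of uniformly bounded continuous adapted functions $w^\mu$. Bounded convergence gives $F(w^\mu)\to F(x)$, while (A2) and (A3) give $E^{P^\nu}f(w^\mu(\xi),\xi)\to F(w^\mu)$. Thus Assumption 2.2(b) holds, and part (1) follows from Theorem 3.1.

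For part (2), let $N=2m+5$ and $S=\{1/N,2/N,\dots,1\}$. Then $q:=2N(m+2)<N^2$. If $\Delta(S,q)$ were zero, the functions $\omega\mapsto\sin(t_1\omega+t_2\omega^3)$, $t\in T$, would be linearly dependent on $[-1,1]$. Being entire, they would be dependent on $\mathbb C$. At $\omega=i\tau$ with $\tau\to+\infty$, however, their moduli are asymptotic to $\frac12\exp(t_2\tau^3-t_1\tau)$. These orders of growth are all different, so no such dependence exists. By Lemma 4.3, we may take $\varepsilon_m=\Delta(S,q)/6>0$.

For part (3), suppose that $G^\nu$ epi-converges to $F$ and that $m_0^\nu\le m$. Keep $S$, $q$ and the policies $x^t$ of Lemma 4.3, and fix $\varepsilon\in(0,\varepsilon_m)$. Choose $x^{t,\nu}\to x^t$ and auxiliary decisions such that, for large $\nu$,
$$E\gamma^{t,\nu}\le F(x^t)+\varepsilon,\qquad|Eu^{t,\nu}-Eu^t|\le\varepsilon.$$

We claim that, for large $\nu$, every mixture $x$ of the $x^{t,\nu}$ along the row $S\times\{t_2\}$ satisfies $G^\nu(x)\ge t_2^2+Eu-\varepsilon$. These mixtures are uniformly bounded, and their deterministic components $z_2$ tend to $t_2$. If the claim failed, a subsequence of violating mixtures would converge to a policy $x$ with $z_2=t_2$. Epi-convergence would give $F(x)\le t_2^2+Eu-\varepsilon$, contrary to (6). The same argument applies to columns.

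Lemma 4.1 now gives (7) and (8) for the policies $x^{t,\nu}$. The spaces $W^\nu$ are deterministic, because $K=1$. Thus the vectors $a^\nu=(2u^{t,\nu}-t_1^2+t_2^2)_{t\in T}$ satisfy
$$E\operatorname{dist}(a^\nu,W^\nu)\le6\varepsilon N^2,$$
and they converge weak\* to $(a(t,\xi_1))_{t\in T}$.

Enlarge each $W^\nu$ to dimension $q$, and pass to a subsequence along which $W^\nu\to W$. The $a^\nu$ are uniformly bounded, so replacing $W^\nu$ by $W$ changes the left side by $o(1)$. The functional $E\operatorname{dist}(\cdot,W)$ is convex and continuous on $L^1$, and hence weakly lsc. We conclude that $\Delta(S,q)\le6\varepsilon$, which contradicts $\varepsilon<\varepsilon_m$. □

**Remark 4.1.** (1) Take $K=2$ and $(n_0,n_1,n_2)=(0,2,1)$. All three decisions are then random, and $f$ is not convex in them, so Ioffe's theorem does not apply. By Theorem 4.1, the discretizations epi-converge nevertheless, and no convex representation brings the problem within the scope of [10].

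(2) The nonlinear substitution $\tilde u=u-\frac12(z_1^2-z_2^2+a(z,\xi_K))$ turns $F$ into $E[\frac12|z|^2+|\tilde u|]$. It does not preserve convexity of further costs or constraints on $u$. This illustrates the limitation stated in §1.

## 5. The number of auxiliary variables

Now let $P$ itself be finitely supported. Its stage-$k$ *nodes* are the values of $(\xi_0,\dots,\xi_k)$ that have positive probability. A *branch* consists of a stage-one node and all its descendants. Let $r_1\ge r_2\ge\dots\ge r_b$ be the total numbers of scalar decision variables in the $b$ branches, and put
$$\rho=r_2+\dots+r_b.$$
We denote the variables of branch $i$ by $u_{i1},\dots,u_{ir_i}$, and the probability of that branch by $p_i$.

**Theorem 5.1.** *Let $P$ be any finitely supported measure.*

(1) *If $f$ is lsc in $x$ and $F$ is convex, then $F$ has a convex representation with $m_0=\rho$.*

(2) *If $n_0\ge2$, there is a finite nonnegative cost $f$, continuous in $x$, such that $F$ is convex and every convex representation has $m_0\ge\rho$, regardless of $m_1,\dots,m_K$.*

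*Proof.* For part (1), let $y_0\in\mathbb R^\rho$ hold copies of the variables of branches $2,\dots,b$. At the stage-one node of branch 1, let $y_1\in\mathbb R^{r_1}$ hold copies of the variables of that branch. In each scenario, set $g=+\infty$ unless $x_1,\dots,x_K$ agree with their copies. When they agree, let $g=F(x_0,y_1,y_0)/p_1$ on branch 1, and let $g=0$ on the other branches. This integrand is convex and lsc, and it represents $F$.

For part (2), we may assume $\rho\ge1$. We construct a family of convex objectives, derive a necessary condition for a representation, and then choose a member of the family that violates it.

*Construction.* Let $z=(z_1,z_2)$ consist of two components of $x_0$, and put $r=r_1$. Define the quadratic forms
$$R_l(z)=(z_2-lz_1)^2\quad(0\le l\le r),\qquad Q_j=R_j-R_{j-1}\quad(1\le j\le r).$$
Since $Q_j(h)=(2j-1)h_1^2-2h_1h_2$ is nondecreasing in $j$,
$$R_0(h)+\sum_{j=1}^r\min\{0,Q_j(h)\}=\min_lR_l(h)\ge0.\tag{9}$$
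If $h\ne0$ and $R_l(h)=0$, then $Q_j(h)=(2j-1-2l)h_1^2\ne0$ for every $j$. By compactness,
$$\kappa:=\min_{|h|=1}\max\Big\{\min_lR_l(h),\ \min_j|Q_j(h)|\Big\}>0.$$

Let $b_j$ be the number of branches with $r_i\ge j$. Take any $C^2$ functions $a_{ij}:\mathbb R^2\to\mathbb R$, for $j\le r$ and $i\le b_j$, such that
$$\sum_{i=1}^{b_j}a_{ij}=0,\qquad\|\nabla^2a_{ij}\|\le2\kappa/r\quad\text{everywhere}.\tag{10}$$
Define
$$F(x)=R_0(z)+\sum_{j=1}^r\frac1{b_j}\sum_{i=1}^{b_j}\max\{0,\ Q_j(z)+a_{ij}(z)-u_{ij}\}.\tag{11}$$
This is an expected cost. Each scenario is charged $R_0(z)$. Each scenario through the node of $u_{ij}$ is also charged the $(i,j)$ term of (11), divided by the probability of that node.

The function $F$ is the maximum of the $C^2$ functions obtained by choosing one entry from each maximum in (11). Each of them is a function of $z$ plus a linear function of the $u_{ij}$. Half its second derivative in a unit direction $h\in\mathbb R^2$ is at least
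$$R_0(h)+\sum_j\frac1{b_j}\sum_i\min\{0,Q_j(h)+\alpha_{ij}\},\qquad\alpha_{ij}=\tfrac12h\cdot\nabla^2a_{ij}(z)h.\tag{12}$$
Here $|\alpha_{ij}|\le\kappa/r$ and $\sum_i\alpha_{ij}=0$. If $\min_j|Q_j(h)|\ge\kappa$, the perturbations reverse no signs and cancel in the sum, so (12) equals (9). Otherwise $\min_lR_l(h)\ge\kappa$, and (12) is at least $\kappa-r(\kappa/r)=0$. Hence $F$ is convex.

*A necessary condition.* Suppose that $F$ has a convex representation with $m_0<\rho$. After adding unused variables, we may assume $m_0=\rho-1$. Fix an integer $N>2\rho(\rho+1)(r+1)$, and let $T=\{1,\dots,N\}^2$. For $t\in T$, let $x^t$ have $z=t$ and $u_{ij}=Q_j(t)+a_{ij}(t)$, with the other components of $x_0$ zero. Then $F(x^t)=R_0(t)$. Given $\varepsilon>0$, choose $y^t$ with $E\gamma^t\le F(x^t)+\varepsilon$. Put
$$\Gamma_i^t=E[\gamma^t1_{\text{branch }i}],\qquad U_i^l(x)=\sum_{j\le\min\{l,r_i\}}u_{ij}/b_j.$$

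Fix $l\in\{0,\dots,r\}$. The function $t_2-lt_1$ divides $T$ into at most $(r+1)N$ level sets. Let $L$ be one of them, with level $c$. Choosing the second entry in (11) exactly when $j\le l$ gives
$$F(x)\ge R_l(z)-\sum_iU_i^l(x)=c^2-\sum_iU_i^l(x)$$
for every mixture of the $x^t$ with $t\in L$. Equality holds at each of these $x^t$.

The linear term can be written as $E[v\cdot x]$, where $v\cdot x$ has conditional expectation $-U_i^l(x)/p_i$ on branch $i$. Lemma 4.1, applied at stage one, yields
$$\sum_i\operatorname{dist}\big((\Gamma_i^t+U_i^l(x^t))_{t\in L},V_L\big)\le\varepsilon|L|.$$
Here $V_L$ is spanned by $\rho+1$ vectors: the restrictions to $L$ of $1$, $t_1$ and the components of $y_0^t$.

Let $W_l\subset\mathbb R^T$ be the direct sum of the $V_L$ over the level sets. Then, for each $i$,
$$\operatorname{dist}\big((\Gamma_i^t+U_i^l(x^t))_{t\in T},W_l\big)\le\varepsilon N^2.$$
For $j\le r_i$, the vectors for $l=j$ and $l=j-1$ differ by $(Q_j+a_{ij})|_T/b_j$. Moreover, $Q_j|_T\in W_{j-1}+W_j$, because $R_l|_T\in W_l$. Hence
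$$\operatorname{dist}(a_{ij}|_T,\ W_{j-1}+W_j)\le2b\varepsilon N^2.\tag{13}$$

*Choice of the perturbations.* Consider the array $\mathbf a=(a_{ij}(t))$, indexed by $i\ge2$, $j\le r_i$ and $t\in T$. It has $\rho N^2$ entries.

The arrays whose $(i,j)$ component lies in $W_{j-1}+W_j$ for all $(i,j)$, for some common choice of $(y_0^t)_{t\in T}$, form the range of a polynomial map $\Phi$. The arguments of $\Phi$ are the $(\rho-1)N^2$ entries of $(y_0^t)$ and the coefficients of the spanning vectors. There are at most $2(r+1)N(\rho+1)$ coefficients for each of the $\rho$ pairs $(i,j)$. The map $\Phi$ depends on neither $\varepsilon$ nor the $a_{ij}$. Letting $\varepsilon\to0$ in (13) shows that $\mathbf a$ lies in the closure of its range.

By the choice of $N$, the number of arguments is less than $\rho N^2$. The coordinate polynomials of $\Phi$ are therefore algebraically dependent. Thus the closure of the range lies in the zero set of a nonzero polynomial, and there are arbitrarily small arrays outside it. Interpolate such an array by smooth bump functions with disjoint supports, and put $a_{1j}=-\sum_{i=2}^{b_j}a_{ij}$. If the array is small enough, (10) holds. The resulting $F$ is convex and has no convex representation with $m_0<\rho$. □

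**Corollary 5.1.** *Suppose that every nonterminal node has $b\ge2$ successors, that $n_0=2$, and that $n_1=\dots=n_K=1$. Among lsc costs with a convex objective, the worst-case number of auxiliary first-stage variables needed for a convex representation is exactly $b^K-1$.*

*Proof.* Here $\rho=(b-1)(1+b+\dots+b^{K-1})$. □

Theorem 5.1 concerns exact representations. We finally show that the obstruction persists at a fixed accuracy. Let $K=1$, $x_0=z=(z',z'')\in\mathbb R^{2d}$ and $x_1=u\in\mathbb R$. Let $B$ be as in §4, and put $D=\{z\mid|z'|,|z''|\le1\}$. Denote by $\mathcal C_d$ the class of such programs in which $P$ is finitely supported, $F$ is convex, and $f$ is finite, continuous, and 3-Lipschitz in $z\in D$ for every $|u|\le1$ and every scenario.

**Theorem 5.2.** *Let $d\ge1$ and $0<\varepsilon\le1/400$.*

(1) *There is a program in $\mathcal C_d$ for which every convex model with $|G-F|\le\varepsilon$ on $B$ has*
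$$m_0\ge2^{-7}(400\varepsilon)^{-d/2}-d-1.$$

(2) *Every program in $\mathcal C_d$ has such a model with $m_0\le(1+9/\varepsilon)^{2d}$.*

*Proof.* For part (1), put $\delta=10\sqrt\varepsilon\le1/2$. Let $S$ be a maximal $2\delta$-separated subset of the unit ball of $\mathbb R^d$. Comparison of volumes gives $N=|S|\ge(2\delta)^{-d}=(400\varepsilon)^{-d/2}$.

Let $\xi_1$ be uniform on a finite set that labels the sign vectors $\sigma\in\{-1,1\}^T$, where $T=S\times S$. Take the cost (4) with
$$a(z,\sigma)=\frac{\delta^2}3\sum_{t\in T}\sigma_t\,\varphi\Big(\frac{z-t}\delta\Big),\qquad\varphi(w)=\max\{0,1-|w|^2\}^3.$$
The function $\varphi$ is $C^2$, with $|\nabla\varphi|\le6$. On the unit ball,
$$\nabla^2\varphi(w)=24(1-|w|^2)ww^\top-6(1-|w|^2)^2I,$$
whose eigenvalues lie in $[-6,6]$. At each point, at most one bump is nonzero. Hence $|a|\le1$, $|\nabla_za|\le2\delta\le1$ and $\|\nabla_z^2a\|\le2$. Thus (5) holds, and the program belongs to $\mathcal C_d$ by Lemma 4.2.

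Put $M=N^2$, and let $W\subset\mathbb R^T$ be a subspace of dimension at most $M/64$. For $w\in W$, let $\tau_t(w)=1$ if $w_t>0$, and let $\tau_t(w)=-1$ otherwise. Since $|\sigma_t-w_t|\ge1$ whenever $\sigma_t\ne\tau_t(w)$,
$$\operatorname{dist}(\sigma,W)\ge\tfrac12\Big(M-\max_{w\in W}\sigma\cdot\tau(w)\Big).$$
The patterns $\tau(w)$ form a class of Vapnik–Chervonenkis dimension at most $\dim W$. By Sauer's lemma [15, Lemma 6.10], there are at most $J=(64e)^{M/64}$ of them. The expected maximum of $\sigma\cdot\tau$ over at most $J$ sign vectors is at most $\sqrt{2M\ln J}$; see [15, Lemma 26.8]. This equals $M\sqrt{(1+\ln64)/32}<M/2$.

It follows that $E\operatorname{dist}(\sigma,W)\ge M/4$. Since $a(t,\sigma)=\delta^2\sigma_t/3$, we obtain
$$\Delta(S,q)\ge\delta^2/12>6\varepsilon\qquad\text{whenever }q\le N^2/64.$$
Lemma 4.3 then forces $2N(m_0+d+1)>N^2/64$, which proves part (1).

For part (2), take an $(\varepsilon/3)$-net $Z\subset D$ of $D$. Since $D$ lies in a ball of radius $\sqrt2$, we can arrange $|Z|\le(1+9/\varepsilon)^{2d}$. Use auxiliary variables $\lambda\in\mathbb R^Z$ at stage zero and $w\in\mathbb R^Z$ at stage one. Let
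$$g(z,u,\lambda,w,\xi)=\sum_{t:\lambda_t>0}\lambda_tf(t,w_t/\lambda_t,\xi)$$
on the closed convex set defined by
$$|w_t|\le\lambda_t,\qquad\sum_t\lambda_t=1,\qquad\sum_tw_t=u,\qquad\Big|\sum_t\lambda_tt-z\Big|\le\varepsilon/3,$$
and let $g=+\infty$ elsewhere. Convexity of $F$ implies that $f(t,\cdot,\xi)$ is convex in each scenario. The summands are therefore perspectives of convex functions, and $g$ is convex and lsc.

Let $(z,u)\in B$. Putting all the weight on a nearest point of $Z$ gives $G(z,u)\le F(z,u)+\varepsilon$. Conversely, every feasible $(\lambda,w)$ has expected cost
$$\sum_{t:\lambda_t>0}\lambda_tF(t,w_t/\lambda_t)\ge F\Big(\sum_t\lambda_tt,\ u\Big)\ge F(z,u)-\varepsilon.\qquad\square$$

For $\varepsilon$ below an absolute constant, the logarithm of the worst-case number of auxiliary first-stage variables on $\mathcal C_d$ is thus of order $d\log(1/\varepsilon)$. We have not determined the exact exponent of $1/\varepsilon$, which lies between $d/2$ and $2d$. We also leave open whether part (3) of Theorem 4.1 extends to $K\ge2$, where the spaces $W^\nu$ are random and may oscillate.
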